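# Fixed-Parameter Seed Selection and Covering under Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-cost seed selection problem asks for a cheapest set of users whose expected influence reaches a threshold $\eta$. With worst-case costs it is hard to approximate, even when $k$ seeds suffice and time $F(k)\,\mathrm{poly}(n)$ is allowed. We show that randomness in the costs alone removes this barrier on every triggering network. For independent uniform costs, our algorithm reaches spread $(1-\alpha)\eta$ with high probability and pays no more than the cheapest set of at most $k$ seeds that reaches $\eta$. Its expected running time is $(O(k)\ln^2\frac e\alpha)^k\,\mathrm{poly}(n,\frac1\alpha)$. It remains fixed-parameter when adversarial costs are multiplied by independent log-Laplace noise of any fixed scale.

We then characterize the covering problems for which this noise has the same effect. Matching the best $k$-element solution is fixed-parameter tractable in $k$ and the inverse noise scale if and only if the unweighted extension problem has an $n^\varepsilon$-approximation that is fixed-parameter in $k$ and $1/\varepsilon$. Weighted Set Cover and Dominating Set are examples. The noise must be able to make a cost arbitrarily small: with bounded noise the worst-case hardness persists.

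## I. Introduction

A viral marketing campaign pays a few users of a social network to start a cascade. Kempe, Kleinberg and Tardos [2] studied how to maximize the expected size of the cascade with a given number of seeds. In the Min-Cost Seed Selection (MCSS) problem [1], [3]–[5], the audience size $\eta$ is given instead, and the total payment is minimized.

Han et al. [1] gave polynomial-time algorithms for MCSS with heterogeneous costs. They reach spread $(1-\alpha)\eta$ at $O(\ln\frac1\alpha)$ times the optimal cost. In the worst case the logarithm is inherited from Set Cover [7]. Nor does it help that campaigns often use few seeds: even the parameterized versions of Set Cover and Maximum Coverage are hard to approximate [8], [9].

These hardness results let an adversary choose both the network and the exact costs. The experiments in [1] use a different setting: a fixed network, with costs drawn independently and uniformly from $(0,1]$. We ask whether the optimal cost becomes attainable when the network is adversarial but the costs are random, or only slightly perturbed.

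Let $\mathrm{OPT}_k$ be the least cost of a feasible set with at most $k$ elements, and let $L=1+\ln\frac1\alpha$. Our contributions are as follows.

1. For every monotone submodular spread function given by an oracle, a deterministic algorithm reaches $(1-\alpha)\eta$ at cost at most $\mathrm{OPT}_k$. Under independent uniform costs its expected time is $(4kL^2)^k$ times a polynomial. At cost $(1+\varepsilon)\mathrm{OPT}_k$ the factor is $(4eL^2/\varepsilon)^k$. Similar bounds hold for log-Laplace perturbations of arbitrary costs and, by sampling, for triggering networks (Theorems 1–3).
2. In the oracle model, $L^{\Omega(k)}$ queries are necessary for every constant ratio once $\alpha$ is small (Theorem 4).
3. For independent uniform costs, the threshold $\eta$ can be met without slack at an additional cost of $O(k\ln n/(n-\eta))$, with constant success probability (Theorem 5).
4. Submodularity is not essential. For any covering problem with a polynomial-time feasibility test, fixed-parameter tractability under log-Laplace noise is equivalent to fixed-parameter $n^\varepsilon$-approximability of its unweighted extension version (Theorem 7).

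Sec. II fixes the model. Sec. III gives the bi-criteria algorithms, Sec. IV removes the slack, and Sec. V proves the characterization. Sec. VI discusses related work and Sec. VII concludes.

## II. Preliminaries

### A. Model and Problem Definition

The network is a directed graph on a set $V$ of $n$ nodes. In the triggering model [2], each node independently draws a subset of its in-neighbors and becomes active once a member of that subset is active. We assume these subsets can be sampled in polynomial time. The spread $f(S)$ is the expected number of nodes activated by the seed set $S$. It is nonnegative, monotone and submodular.

Node $v$ has cost $c_v>0$, and $c(S)=\sum_{v\in S}c_v$.

**Definition 1.** For a threshold $\eta>0$ and an integer $k\ge1$, let
$$\mathrm{OPT}_k=\min\{c(O): f(O)\ge\eta,\ |O|\le k\}.$$

We assume throughout that such a set $O$ exists. If an optimal solution of MCSS has at most $k$ nodes, then $\mathrm{OPT}_k$ is the optimum. Our algorithms may return more than $k$ nodes.

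Following [1], the Exact Value (EV) setting provides an oracle for $f$. There we allow any nonnegative monotone submodular $f$. In the Noisy Value (NV) setting, $f$ is the spread of a triggering network and must be estimated. Operations on real numbers have unit cost.

### B. Random Costs

The instance is fixed before the costs are drawn. Algorithms see the realized costs, and $\mathrm{OPT}_k$ refers to those costs.

For $D\subseteq V$ and a discount factor $\lambda\ge1$, let $c^D$ be obtained from $c$ by dividing the coordinates in $D$ by $\lambda$.

**Definition 2.** A random cost vector is *$\Phi$-smooth* if, for all $\lambda\ge1$, all $D\subseteq V$ and all measurable $A$,
$$\mathbb P\{c^D\in A\}\le\Phi(\lambda)^{|D|}\,\mathbb P\{c\in A\}.\tag{1}$$

Taking $A$ to be the whole space shows that $\Phi\ge1$.

Costs are *$\sigma$-perturbed* if $c_v=b_ve^{\sigma X_v}$, where the base costs $b_v>0$ are arbitrary and the $X_v$ are independent with density $\frac12e^{-|x|}$. For small $\sigma$, a typical cost changes by a fraction of about $\sigma$.

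**Lemma 1.**
(a) If the joint density of $c$ on $(0,\infty)^V$ is non-increasing in each coordinate, then (1) holds with $\Phi(\lambda)=\lambda$.
(b) For $\sigma$-perturbed costs, (1) holds with $\Phi(\lambda)=\lambda^{1/\sigma}$.

*Proof.* (a) If $c$ has density $p$, then $c^D$ has density $\lambda^{|D|}p(\lambda x_D,x_{V\setminus D})\le\lambda^{|D|}p(x)$.

(b) Discounting $v$ shifts $\ln c_v$ by $\ln\lambda$. This changes its density by a factor of at most $e^{(\ln\lambda)/\sigma}$. The coordinates are independent. ∎

Part (a) covers independent exponential costs and independent costs uniform on $(0,b_v]$. It also allows dependent costs.

### C. A Short Greedy Run

We use Wolsey's greedy rule [6], restricted to nodes that make substantial progress. Put
$$R(S)=\max\{\eta-f(S),0\},\qquad \Delta(v\mid S)=R(S)-R(S\cup\{v\}).$$
Fix $\alpha\in(0,1)$, and let $L=1+\ln\frac1\alpha$ and $N=\lfloor2kL\rfloor$.

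> **Algorithm 1: $\mathsf{Greedy}(Z,c)$**
> 1. Set $S\leftarrow Z$.
> 2. While $R(S)>\alpha\eta$:
>    - Call $v$ *eligible* if $\Delta(v\mid S)\ge R(S)/(2k)$. If no node is eligible, stop and report failure.
>    - Add to $S$ the eligible node minimizing $c_v/\Delta(v\mid S)$, breaking ties by a fixed order.
> 3. Return $S$.

Write $P(Z,c)$ for the set of nodes added, called the *picks*.

**Lemma 2.**
(a) $|P(Z,c)|\le N$.
(b) If $f(O)\ge\eta$ and $|O|\le k$, then the run does not fail, and $c(P(Z,c))\le2L\,c(O\setminus Z)$.
(c) Raising the costs of nodes outside the first $j$ picks does not change the first $j$ picks. Raising only costs of unpicked nodes does not change the run.

*Proof.* (a) Each pick multiplies $R$ by at most $e^{-1/(2k)}$. A $j$-th pick therefore requires $j-1<2k\ln\frac1\alpha$, which gives $j\le2kL$.

(b) Since $\min\{f,\eta\}$ is submodular, $\sum_{v\in O\setminus S}\Delta(v\mid S)\ge R(S)$. The ineligible members of $O$ contribute at most $R(S)/2$. So some eligible member has cost-to-gain ratio at most $2c(O\setminus Z)/R(S)$. Hence the picked node $v$ costs at most
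$$2c(O\setminus Z)\,\frac{\Delta(v\mid S)}{R(S)}.$$
For the last pick the fraction is at most 1. For every earlier pick it is at most $\ln\bigl(R(S)/R(S\cup\{v\})\bigr)$, and these logarithms sum to at most $\ln\frac1\alpha$.

(c) Eligibility and termination depend only on $S$. Each winner still wins when its competitors become more expensive. ∎

### D. RR-Set Sampling

**Fact 1** ([10], [11]). In the triggering model one can sample, in polynomial time, a random reverse reachable (RR) set $U\subseteq V$ such that $f(S)=n\,\mathbb P\{U\cap S\ne\emptyset\}$ for every $S$.

Given a collection of RR-sets, let $\bar f(S)$ be $n$ times the fraction that meet $S$. This function is monotone and submodular.

## III. Bi-Criteria Algorithms

If the nodes of an optimal set were discounted by a large factor, $\mathsf{Greedy}$ would spend very little on other nodes. We do not know those nodes. However, a discount matters only when its node is actually picked, so we enumerate the discounts with this property. For worst-case costs there can be about $n^k$ of them. Inequality (1) makes their expected number independent of $n$.

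### A. The DSS Algorithm

Fix $\varepsilon\in(0,1]$ and let $\lambda=2L/\varepsilon$. Call $D\subseteq V$ *consistent* if $D\subseteq P(\emptyset,c^D)$.

> **Algorithm 2: Discounted Set Search ($\mathsf{DSS}$)**
> 1. Set $\mathcal D_0\leftarrow\{\emptyset\}$.
> 2. For $j=1,\dots,k$, let $\mathcal D_j$ contain all consistent sets $D\cup\{v\}$ with $D\in\mathcal D_{j-1}$ and $v\notin D$.
> 3. Among the sets $\mathsf{Greedy}(\emptyset,c^D)$ with $D\in\bigcup_j\mathcal D_j$, return one of least true cost.

**Theorem 1.** In the EV setting, for every cost vector, $\mathsf{DSS}$ returns $S$ with
$$f(S)\ge(1-\alpha)\eta,\qquad c(S)\le(1+\varepsilon)\,\mathrm{OPT}_k.$$
For $\Phi$-smooth costs, its expected number of evaluations of $f$ is
$$O(n^2kL)\cdot\bigl(2eL\,\Phi(2L/\varepsilon)\bigr)^k.$$

*Proof.* *Enumeration.* Let $D\ne\emptyset$ be consistent, and let $v$ be its member picked last under $c^D$. By Lemma 2(c), removing the discount on $v$ preserves all earlier picks. So $D\setminus\{v\}$ is consistent. By induction, $\mathsf{DSS}$ lists every consistent set of size at most $k$.

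*Cost.* Let $O$ attain $\mathrm{OPT}_k$, and put $S=P(\emptyset,c^O)$ and $D=O\cap S$. The nodes of $O\setminus D$ are unpicked, so $P(\emptyset,c^D)=S$. Hence $D$ is consistent and $S$ is a candidate. By Lemma 2(b),
$$c(S)\le c(D)+c^O(S)\le c(O)+\frac{2L}{\lambda}c(O)=(1+\varepsilon)\,c(O).$$

*Time.* Write $\Phi=\Phi(\lambda)$. Apply (1) to $A=\{x:D\subseteq P(\emptyset,x)\}$. The expected number of consistent sets of size at most $k$ is
$$
\begin{aligned}
\sum_{|D|\le k}\mathbb P\{D\subseteq P(\emptyset,c^D)\}
&\le\Phi^k\sum_{|D|\le k}\mathbb P\{D\subseteq P(\emptyset,c)\}\\
&\le\Phi^k\sum_{j\le k}\binom Nj\le\Phi^k\Bigl(\frac{eN}{k}\Bigr)^k\le(2eL\Phi)^k.
\end{aligned}
$$
The second inequality holds because every term now refers to the same run, which has at most $N$ picks. Each listed set causes $O(n)$ runs, and each run uses $O(nN)$ evaluations. ∎

### B. Paying No More Than the Optimum

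The excess in Theorem 1 comes from nodes that are picked before a member of $O$ makes them unnecessary. We remove it by restarting after each such member.

Now let $\lambda=2L$. For a sequence $(v_1,\dots,v_j)$ of distinct nodes, write $Z_i=\{v_1,\dots,v_i\}$ and $D=Z_j$. Call the sequence *valid* if, for each $i\le j$, the first member of $D$ picked by $\mathsf{Greedy}(Z_{i-1},c^D)$ is $v_i$. The empty sequence is valid.

> **Algorithm 3: Discount-and-Restart Search ($\mathsf{DRS}$)**
> 1. Starting from the empty sequence, try all one-node extensions and keep the valid ones, up to length $k$.
> 2. For each sequence kept, including the empty one, compute $\mathsf{Greedy}(Z,c)$, where $Z$ is its set of nodes.
> 3. Return the cheapest set computed in step 2.

**Theorem 2.** In the EV setting, for every cost vector, $\mathsf{DRS}$ returns $S$ with
$$f(S)\ge(1-\alpha)\eta,\qquad c(S)\le\mathrm{OPT}_k.$$
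For $\Phi$-smooth costs, its expected number of evaluations of $f$ is
$$O(n^2k^2L)\cdot\bigl(2kL\,\Phi(2L)\bigr)^k.$$

*Proof.* *Enumeration.* In a valid sequence, run $i<j$ does not pick $v_j$ before $v_i$. Removing the discount on $v_j$ therefore preserves that run up to and including $v_i$. So prefixes of valid sequences are valid, and all valid sequences of length at most $k$ are listed.

*Cost.* Let $O$ attain $\mathrm{OPT}_k$. Starting from $Z_0=\emptyset$, let $v_i$ be the first member of $O$ picked by $\mathsf{Greedy}(Z_{i-1},c^O)$. Stop at the first $j$ for which $P(Z_j,c^O)\cap O=\emptyset$. Then $j\le k$.

No member of $O\setminus Z_j$ precedes $v_i$ in run $i$. By Lemma 2(c), the sequence $(v_1,\dots,v_j)$ is valid. The last run picks no discounted node, so $P(Z_j,c^O)=P(Z_j,c)$. Lemma 2(b) gives
$$c(P(Z_j,c))=c^O(P(Z_j,c^O))\le\frac{2L}{\lambda}c(O\setminus Z_j)=c(O\setminus Z_j).$$
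Thus $\mathsf{Greedy}(Z_j,c)$ costs at most $c(O)$.

*Time.* For a sequence $s$ of length $j$, let
$$A_s=\{x:v_i\in P(Z_{i-1},x)\text{ for all }i\le j\}.$$
If $s$ is valid then $c^D\in A_s$. By (1), this has probability at most $\Phi(\lambda)^j\,\mathbb P\{c\in A_s\}$. Any fixed $x$ lies in $A_s$ for at most $N^j$ sequences of length $j$. The expected number of valid sequences is therefore at most
$$\sum_{j\le k}(N\Phi(\lambda))^j\le2(N\Phi(\lambda))^k.$$
Each one causes $O(nk)$ runs. ∎

If $f$ and $\eta$ are integers, then $\alpha=1/(2\eta)$ forces $f(S)\ge\eta$. Also $(\ln n)^j\le j^jn$ for all $j\ge1$, so powers of $\ln n$ can be absorbed into a function of the parameters. This gives the following.

**Corollary 1.** Fix $\sigma\in(0,1]$. Weighted Set Cover and Weighted Dominating Set with $\sigma$-perturbed costs have a deterministic algorithm that returns a cover of cost at most $\mathrm{OPT}_k$. Its expected time is $(2k/\sigma)^{O(k/\sigma)}$ times a polynomial in the input size.

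### C. The Noisy Value Setting

We assume $\eta\ge1$, since otherwise a cheapest node is optimal.

**Theorem 3.** Let $\delta\in(0,1)$. In the NV setting, the spread and cost guarantees of Theorems 1 and 2 can be achieved with probability at least $1-\delta$. For $\Phi$-smooth costs, the expected times are the bounds of those theorems with $L=1+\ln\frac2\alpha$, multiplied by $\mathrm{poly}(n,\frac1\alpha,\ln\frac1\delta)$.

*Proof.* Independently of the costs, draw $\lceil8n^2(n+\ln\frac2\delta)/(\alpha\eta)^2\rceil$ RR-sets. By Hoeffding's inequality and a union bound over the $2^n$ seed sets, with probability at least $1-\delta$,
$$|\bar f(S)-f(S)|\le\alpha\eta/4\quad\text{for every }S.$$
Run the algorithm on $\bar f$ with threshold $(1-\frac\alpha4)\eta$ and slack $\frac\alpha2$. Every set with $f(O)\ge\eta$ meets the new threshold, so the cost guarantee carries over. The output satisfies
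$$f(S)\ge\Bigl(1-\frac\alpha2\Bigr)\Bigl(1-\frac\alpha4\Bigr)\eta-\frac{\alpha\eta}4\ge(1-\alpha)\eta.$$
The counting arguments apply to every fixed $\bar f$, which gives the time bounds. ∎

### D. Theoretical Comparisons

*1) Worst-case costs.* The algorithms BCGC and TEGC of [1] run in polynomial time for all costs and have ratio $O(\ln\frac1\alpha)$. Theorem 3 replaces that ratio by 1, relative to $\mathrm{OPT}_k$, at the price of random costs and exponential dependence on $k$. Some assumption on the costs is necessary.

**Fact 2** ([8]). Unless $\mathrm{FPT}=\mathrm{W}[1]$, for no computable $F,g$ is there an $F(k)\,\mathrm{poly}(n)$-time algorithm that finds a dominating set of size $g(k)$ whenever one of size $k$ exists.

To encode Dominating Set on $r$ vertices, create a candidate node and $r+1$ target nodes for each vertex. Give each candidate probability-one edges to the targets of its closed neighborhood, and put $\eta=r(r+1)$. A seed set of size at most $r$ reaches $\eta$ exactly when its candidates form a dominating set.

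Now take $\alpha=1/(2\eta)$. For any costs in $[\frac12,2]$, a set of cost at most $\mathrm{OPT}_k$ has at most $4k$ nodes. Hence no analogue of Theorem 2 holds for such bounded noise, unless $\mathrm W[1]$ has randomized fixed-parameter algorithms.

*2) Dependence on $\alpha$.* Under uniform costs and with $\varepsilon$ fixed, the factor $L^{O(k)}$ in Theorem 1 is optimal up to the constant in the exponent.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let $r\ge1$, let $k\ge4$ be even, and let $\ln\frac1\alpha\ge Cr$. Consider an algorithm in the EV setting with independent costs uniform on $(0,1]$. Suppose that on every instance with at most $kL^2$ nodes it returns, with probability at least $\frac12$, a set with
$$f(S)\ge(1-\alpha)\eta,\qquad c(S)\le r\,\mathrm{OPT}_k.$$
Then its worst-case number of queries on these instances is at least $\bigl(\ln(1/\alpha)/(Cr)\bigr)^{k/2}$.

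The proof is in the Appendix. It concerns oracle access to general submodular functions, not explicitly given networks.

## IV. Meeting the Threshold Without Slack

Han et al. [1] observe that no known algorithm with a provable ratio guarantees $f(S)\ge\eta$ for heterogeneous costs in the NV setting. For worst-case costs there is a simple obstruction.

Given an algorithm with ratio $r$, let one node $s$ cost 1 and all others cost more than $r$. A correct output equals $\{s\}$ exactly when $f(\{s\})\ge\eta$. Binary search on $\eta$ then computes $f(\{s\})$, which is #P-hard [12].

Random costs avoid the obstruction, because a cheap extra seed creates room for the estimation error.

**Theorem 5.** Let $1\le\eta<n$, and let the costs be independent and uniform on $(0,1]$. In the NV setting, with probability at least $1-\delta$ over the costs and the samples, one can find $S$ with
$$f(S)\ge\eta,\qquad c(S)\le\mathrm{OPT}_k+\frac{4\bigl(k\ln(n+1)+\ln\frac2\delta\bigr)}{n-\eta}.$$
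The expected time is $\bigl(O(k)\ln^2\frac{2n^2}{n-\eta}\bigr)^{k+1}\,\mathrm{poly}\bigl(n,\frac1{n-\eta},\ln\frac1\delta\bigr)$.

*Proof.* Put $u=n-\eta$ and $\xi=u/(2n)$, and let $x$ be the additive term in the statement. Since $n\ge2$, we have $\xi\le u/4$.

Fix a set $O$ with $|O|\le k$ and $\eta\le f(O)<\eta+\xi$. Let $A$ contain the nodes that $O$ fails to activate with probability at least $\xi$. Then
$$u-\xi<n-f(O)\le|A|+n\xi,$$
so $|A|\ge u/4$. Adding any member of $A$ to $O$ increases the spread by at least $\xi$.

The probability that all members of $A$ cost more than $x$ is at most $e^{-xu/4}$. There are at most $(n+1)^k$ choices of $O$. So with probability at least $1-\frac\delta2$, some set of at most $k+1$ nodes reaches $\eta+\xi$ and costs at most $\mathrm{OPT}_k+x$.

Apply Theorem 3 to $\mathsf{DRS}$ with size bound $k+1$, threshold $\eta+\xi$, slack $\xi/(\eta+\xi)$ and error probability $\frac\delta2$. ∎

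## V. A Characterization for All Covering Problems

We now drop submodularity. An instance of a *covering problem* specifies a ground set $V$ and an upward-closed family $\mathcal F\subseteq2^V$, with membership decidable in polynomial time. In this section $n\ge\max\{2,|V|\}$ is the size of the instance, and
$$\mathrm{OPT}_k=\min\{c(O):O\in\mathcal F,\ |O|\le k\}.$$

**Definition 3.** An *$N$-extension routine* $\mathcal A(Z,\Gamma)$ is a randomized algorithm that does not see the costs. Given $Z,\Gamma\subseteq V$ with $|Z|\le k$, it either fails or returns $Q\subseteq\Gamma$ with $|Q|\le N$ and $Z\cup Q\in\mathcal F$. It must succeed with probability at least $\frac12$ whenever some $O\subseteq\Gamma$ with $|O|\le k$ has $Z\cup O\in\mathcal F$.

### A. From Coarse Approximation to the Optimum

The routine cannot tell cheap elements from expensive ones. If its input is a sample consisting mostly of cheap elements, then any expensive element it returns was probably needed.

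Let the costs be independent and $\Phi$-smooth, and let $\delta\in(0,1)$. Set
$$p=\frac1{2N\Phi(N^2)},\qquad h=\Bigl\lceil4\Bigl((2k+1)\ln(n+1)+\ln\frac4\delta\Bigr)\Bigr\rceil.$$
Relative to a number $t$, call $v$ *cheap* if $c_v\le t/N$ and *dear* if $t/N<c_v\le Nt$. A *$t$-sample* of a set includes each cheap member with probability $1/h$ and each dear member with probability $p/h$, independently. It includes nothing else.

> **Algorithm 4: $\mathsf{Walk}$**
>
> Set $Z\leftarrow\emptyset$. Whenever $Z\in\mathcal F$, record $Z$ and stop. Repeat at most $k$ times:
> 1. For each $u\in V$, call $\mathcal A(Z,\{v:c_v\le c_u\})$. Record $Z\cup Q$ for every answer $Q$. If all calls fail, stop.
> 2. Let $u$ be the cheapest element whose call succeeded, and put $t=c_u$.
> 3. Draw a $t$-sample $\Gamma$ of $V\setminus Z$ and call $\mathcal A(Z,\Gamma)$. If the call fails, stop. Otherwise record $Z\cup Q$.
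> 4. If $Q$ contains a dear element, add one such element to $Z$. Otherwise stop.

Call $(Z,O',u)$ a *triple* if $Z$ and $O'$ are disjoint sets of size at most $k$, $Z\cup O'\in\mathcal F$, and $u\in V$. Put $W=V\setminus(Z\cup O'\cup\{u\})$.

A *trial* for this triple draws a $c_u$-sample $\Gamma'$ of $W$ and calls $\mathcal A(Z,O'\cup\Gamma')$. The trial is *good* if the call succeeds and its answer has no dear element outside $O'$. Let $q(Z,O',u)$ be the probability of a good trial, given the costs.

The optimal set depends on the costs, so we need a bound for all triples at once.

**Lemma 3.** With probability at least $1-\frac\delta2$ over the costs, every triple has $q(Z,O',u)\ge\frac1{2h}$.

*Proof.* Fix a triple and condition on $c_u=t$. Assign the elements of $W$ independently and uniformly to parts $W_1,\dots,W_h$. Mark each element independently with probability $p$. Let $\Gamma_i$ consist of the cheap elements and the marked dear elements of $W_i$.

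Call $\mathcal A(Z,O'\cup\Gamma_i)$ for each $i$, with independent coins. Given the costs, each call has the distribution of a trial.

Now condition on the partition instead, leaving the costs in $W$ random. The $h$ trials are independent, because they use disjoint sets of costs, marks and coins. By (1),
$$\mathbb P\{c_v\le Nt\}\le\Phi(N^2)\,\mathbb P\{c_v\le t/N\}.$$
So, conditionally on the set $\Gamma_i$, each of its members is dear with probability at most $p\,\Phi(N^2)=\frac1{2N}$.

Given $\Gamma_i$, the answer of $\mathcal A$ is independent of the costs. The call succeeds with probability at least $\frac12$, and the answer has at most $N$ elements. Each trial is therefore good with probability at least $\frac14$. All $h$ trials are bad with probability at most $(3/4)^h$.

On the other hand, if the costs give $q<\frac1{2h}$, a union bound shows that all trials are bad with conditional probability at least $\frac12$. Hence
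$$\mathbb P\Bigl\{q<\frac1{2h}\Bigr\}\le2(3/4)^h\le2e^{-h/4}.$$
There are at most $(n+1)^{2k+1}$ triples, and the choice of $h$ completes the proof. ∎

**Theorem 6.** Suppose the costs are independent and $\Phi$-smooth, with $\Phi$ known. Given an $N$-extension routine, one can find $S\in\mathcal F$ with $c(S)\le\mathrm{OPT}_k$ with probability at least $1-\delta$ over the costs and the coins. The number of calls is at most
$$k(n+1)\Bigl\lceil(8h)^k\bigl(2hN\Phi(N^2)\bigr)^{k^2}\ln\frac2\delta\Bigr\rceil.$$

*Proof.* Fix costs for which Lemma 3 holds, and let $O$ attain $\mathrm{OPT}_k$. Consider an iteration that starts with $Z\subseteq O$ and $Z\notin\mathcal F$, and put $O'=O\setminus Z$.

Say that the iteration *makes progress* if it records a set of cost at most $c(O)$ or adds a member of $O'$ to $Z$. We show that this has probability at least
$$\beta=\frac{(p/h)^k}{8h}.$$

With probability at least $\frac12$, the call in step 1 for the most expensive member of $O'$ succeeds. Then $t\le c(O')$. If $Nt\le c(O')$, the set recorded for $u$ costs at most $c(Z)+Nt\le c(O)$, which is progress.

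Otherwise every member of $O'$ costs less than $Nt$, so it is cheap or dear. With probability at least $\frac12(p/h)^k$, the sample contains $O'$ and omits $u$ unless $u\in O'$. Conditionally on this, step 3 is a trial for $(Z,O',u)$, so it is good with probability at least $\frac1{2h}$. A good trial has two possible outcomes:

- The answer $Q$ contains a dear element. All such elements lie in $O'$, so step 4 makes progress.
- The answer is entirely cheap. Then $c(Q)\le N\cdot t/N\le c(O')$, so the recorded set costs at most $c(O)$.

This proves the bound $\beta$. After at most $k$ iterations that make progress, a set of cost at most $c(O)$ has been recorded. One walk thus succeeds with probability at least $\beta^k$. Run $\lceil\beta^{-k}\ln\frac2\delta\rceil$ independent walks and return the cheapest recorded set. ∎

### B. The Equivalence

**Theorem 7.** For every covering problem, the following are equivalent. Here $F$ and $g$ denote computable functions, and the exponent of $n$ in the running times does not depend on the parameters.

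**(A)** There is an algorithm that, given $k$ and $\varepsilon\in(0,1]$, implements a $\lceil g(k,\varepsilon)n^\varepsilon\rceil$-extension routine in time $F(k,\varepsilon)\,n^{O(1)}$.

**(B)** There is a randomized algorithm that, given $k$, $\sigma\in(0,1]$ and the costs, runs in time $F(k,\sigma)\,n^{O(1)}$ and has the following guarantee. For every instance and all base costs, it returns $S\in\mathcal F$ with $c(S)\le\mathrm{OPT}_k$ with probability at least $\frac12$ over the $\sigma$-perturbation and its own coins.

*Proof.* *(A) implies (B).* Choose $\varepsilon=\sigma/k^2$, and assume $g=g(k,\varepsilon)\ge1$, so that $N\le2gn^\varepsilon$. Apply Theorem 6 with $\delta=\frac12$. Lemma 1 gives $N\Phi(N^2)\le N^{3/\sigma}$, and hence
$$\bigl(N\Phi(N^2)\bigr)^{k^2}\le(2g)^{3k^2/\sigma}\,n^3.$$
Since $h=O(k\ln n)$, the remaining factor $(8h)^k(2h)^{k^2}$ is at most a function of $k$ times $n$.

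*(B) implies (A).* Given $Z$ and $\Gamma$, put $\sigma=\varepsilon/8$. Give base cost 1 to the elements of $Z\cup\Gamma$, and base cost $3kn^{8\sigma}$ to all others. Draw the perturbation and run the algorithm of (B) with parameter $2k$.

We have $\mathbb P\{|X_v|>4\ln n\}=n^{-4}$. So with probability at least $\frac78$, all multipliers lie in $[n^{-4\sigma},n^{4\sigma}]$.

Suppose that at most $k$ elements of $\Gamma$ extend $Z$ to a member of $\mathcal F$. With probability at least $\frac38$, the multipliers are in this range and the algorithm succeeds. Its output $S$ then costs at most $2kn^{4\sigma}$. This forces $S\subseteq Z\cup\Gamma$ and $|S|\le2kn^\varepsilon$.

Return $Q=S\setminus Z$ after checking that $Q\subseteq\Gamma$, that $|Q|\le2kn^\varepsilon$ and that $Z\cup Q\in\mathcal F$. Two independent attempts succeed with probability more than $\frac12$. ∎

Any polynomial-time polylogarithmic approximation for the weighted problem gives (A): make $Z$ free, give $\Gamma$ unit costs and forbid everything else. For example, Group Steiner Tree with edge costs satisfies (B), by the approximation algorithm of [13].

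## VI. Related Work

MCSS was studied in [3]–[5] and, for heterogeneous costs with RR-set sampling, in [1]. Those works give worst-case approximation bounds. TipTop [14] obtains nearly optimal budgeted solutions by solving integer programs over RR-sets. Recent algorithms [15], [16] bring influence maximization to nearly linear time at ratio $1-1/e-\varepsilon$. Under Gap-ETH, beating $1-1/e$ by a constant for worst-case Maximum Coverage is impossible in time $F(k)n^{o(k)}$ [9].

Our perturbation model follows the smoothed analysis of Spielman and Teng [17]. The closest precedent for Theorem 7 is due to Beier and Vöcking [18]. They characterized polynomial smoothed complexity of binary optimization problems by pseudopolynomial solvability, which excludes strongly NP-hard problems such as Set Cover. Theorem 7 is a parameterized counterpart for multiplicative noise.

Other beyond-worst-case studies of submodular optimization randomize the budget [19] or the coverage instance [20]. They analyze approximation ratios rather than exact optimization.

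Changing weights in favor of a solution is the idea behind perturbation resilience [21] and certified algorithms [22]. We use it as a change of variables and assume no resilience. Sampling a set that contains a small unknown solution resembles random separation [23]. The partition in Lemma 3 is the standard multiple-exposure argument from random graphs. The proof of Theorem 4 uses the hidden-set method of Nemhauser and Wolsey [24].

## VII. Conclusion

Under uniform random costs, or log-Laplace perturbations of arbitrary costs, seed selection with inverse-polynomial slack can match the cost of the best $k$-seed solution in fixed-parameter time on every triggering network. For general covering problems under log-Laplace noise, the corresponding property is equivalent to a very weak form of worst-case approximability.

The algorithms are exponential in $k$, and we make no claim about their practical speed. We do not know whether the factor $k^k$ in Theorem 2 is necessary, or whether the exponent $k^2$ in Theorem 6 can be made linear.

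## Appendix

*Proof of Theorem 4.* Take $C=48000$ and put
$$T=\ln\frac1\alpha,\qquad n=\Bigl\lfloor\frac{kT^2}{3000r}\Bigr\rfloor,\qquad\eta=1-\alpha,\qquad\gamma=1-\frac2k.$$
Then $k\le n\le kL^2$ and $n\ge kT^2/(6000r)$.

*The instances.* For $0\le a\le k$, define
$$\varphi(a)=\begin{cases}\gamma^a,&a\le k/2,\\ \gamma^{k/2}\cdot2(k-a)/k,&a\ge k/2.\end{cases}$$
The differences $\varphi(a)-\varphi(a+1)=\frac2k\gamma^{\min\{a,k/2\}}$ are positive and non-increasing. Also $\varphi(k)=0$, and $\varphi(a)\le\gamma^a$ by Bernoulli's inequality.

For a $k$-element set $O$, let
$$f_O(S)=\min\bigl\{\eta,\ 1-\gamma^{|S\setminus O|}\varphi(|S\cap O|)\bigr\},\qquad f_0(S)=\min\{\eta,\ 1-\gamma^{|S|}\}.$$
Write $a=|S\cap O|$ and $d=|S\setminus O|$. Before truncation at $\eta$, adding a member of $O$ gains $\gamma^d(\varphi(a)-\varphi(a+1))$, and adding any other node gains $(1-\gamma)\gamma^d\varphi(a)$. Both gains are nonnegative and non-increasing in $a$ and $d$.

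So $f_O$ is monotone and submodular. Moreover $f_O(O)=\eta$, which gives $\mathrm{OPT}_k\le k$.

*Queries rarely reveal $O$.* We have $f_0\le f_O\le\eta$. The two functions can therefore differ at $S$ only if $|S\cap O|>k/2$ and $\gamma^{|S|}>\alpha$. The second condition implies $|S|<kT/2$.

Choose $O$ uniformly, independently of the costs and the algorithm's coins. For a fixed $S$, the two values differ with probability at most
$$\binom{k}{k/2}\Bigl(\frac{kT}{2n}\Bigr)^{k/2}\le\Bigl(\frac{12000r}{T}\Bigr)^{k/2}=:\pi.$$
Suppose the algorithm makes at most $q$ queries. Simulate it on $f_0$, stopping if it attempts more, and regard its output as one further query. Except with probability $(q+1)\pi$, the run on $f_O$ is identical and $f_O$ agrees with $f_0$ on the output.

*Without $O$, the output is expensive.* If $f_0(S)\ge(1-\alpha)\eta$, then $\gamma^{|S|}\le2\alpha$. Since $-\ln\gamma\le4/k$, this gives
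$$|S|\ge\frac k4(T-\ln2)\ge s:=\frac{kT}8.$$
By Markov's inequality, with probability at least $0.9$ fewer than $s/2$ nodes cost at most $s/(20n)$. In that case every set of at least $s$ nodes costs at least
$$\frac{s^2}{40n}=\frac{k^2T^2}{2560n}>rk\ge r\,\mathrm{OPT}_k.$$

The success probability is thus at most $0.1+(q+1)\pi$. It is at least $\frac12$ by assumption, so
$$q+1\ge0.4\cdot4^{k/2}\Bigl(\frac{T}{Cr}\Bigr)^{k/2}.$$
Since $k\ge4$ and $T\ge Cr$, it follows that $q\ge(T/(Cr))^{k/2}$. ∎
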